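# A SHORT PROOF THAT SPARSE LEFT-LOOKING INTEGER-PRESERVING LU FACTORIZATION IS EXACT AND RUNS IN TIME PROPORTIONAL TO ARITHMETIC WORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sparse Left-looking Integer-Preserving (SLIP) LU algorithm of Lourenco, Escobedo, Moreno-Centeno, and Davis factors an integer matrix without leaving the integers. Its running time is proportional to the number of its arithmetic operations times the cost of one operation at the worst-case bit length. This paper gives a short proof of both facts under the original hypothesis that the leading principal minors are nonzero. One determinant identity supplies the factorization, its left-looking form, the nonzero patterns, and the exactness of every division. No earlier theorem on integer-preserving or sparse elimination is assumed. In addition, replacing the algorithm's sorting step makes the total time bound valid at the bit length actually attained.

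**Key words.** exact linear solutions, LU factorizations, fraction-free elimination, sparse matrix algorithms, bordered minors

**AMS subject classifications.** 15A23, 65F50, 65F05, 15A15

## 1. Introduction

Exact linear programming solvers certify their answers by solving sparse systems $A\mathbf x=\mathbf b$ without roundoff. Rational arithmetic can do this, but it needs repeated greatest common divisor computations to keep its operands small. The integer-preserving Gaussian elimination (IPGE) of Edmonds [2] and Bareiss [1] avoids them: each entry it produces is a minor of $A$, so its divisions leave no remainder.

Several algorithms are built on IPGE. Zhou and Jeffrey [16] and Escobedo and Moreno-Centeno [3] arranged its entries into a triangular factorization, called roundoff-error-free (REF) LU in [3]. Lee and Saunders [10] introduced a history matrix that postpones the rescalings IPGE performs when it meets zeros. Lourenco, Escobedo, Moreno-Centeno, and Davis [12] combined these ideas with the left-looking method of Gilbert and Peierls [6] to obtain SLIP LU, later implemented in [11]. Their main result is that, when no permutations are needed, SLIP LU computes the REF LU factorization in integer arithmetic in time

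$$O(I\,\beta_{\max}\log\beta_{\max}\log\log\beta_{\max}).$$

Here $I$ counts arithmetic operations and $\beta_{\max}$ is the worst-case bit length of an entry.

The proof in [12], the only one known to us, proceeds in layers. It takes the integrality of IPGE and the REF LU factorization as given, and derives a left-looking formula by two inductions. The terms of that formula are not integers, so the proof passes to a dense integer recurrence, justified by the REF forward substitution theorem of [3]. It then introduces sparsity through an auxiliary row-oriented algorithm based on [10], and reorganizes that algorithm by columns. The running time is deduced from [6] and [10].

This paper replaces those layers by one observation. Although the terms of the left-looking formula are fractions, *every partial result of the formula is a minor divided by a pivot*. SLIP LU stores that minor and the index of that pivot. Skipping work on zeros then amounts to omitting zero terms from a sum, and the sparse algorithm can be verified directly. In this way we recover Theorem 3.1 of [12], the correctness of its Algorithm 1, and its complexity Theorems 4.7 and 4.8. A separate supplement removes the sort, which is the only step whose cost requires the worst-case bit length.

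The identity behind the observation is classical. It expresses an entry of a Schur complement as a quotient of minors [5, Chap. II] and underlies [1]; its untruncated case is equations (13)–(15) of [12]. The formulas for the factors as minors [13] and their relation to the ordinary LU factors [4] are also known. Our contribution is to use all truncations of the identity as the loop invariant of the sparse algorithm.

Section 2 fixes the notation. Section 3 proves exactness, section 4 bounds the running time, and section 5 concludes. The identity and the supplement are proved in the appendices.

## 2. Preliminaries

Subsection 2.1 defines the factors, and subsection 2.2 lists the outside facts that are used. Throughout, $A\in\mathbb Z^{n\times n}$ with $n\ge2$, and the leading principal minors $\rho^1,\dots,\rho^n$ of $A$ are nonzero. This is the setting of [12, sections 2–4], in which no permutations are applied. We put $\rho^0=1$. Superscripts on $\rho$, $a$, $L$, and $D$ are indices, and logarithms are in base 2.

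### 2.1. REF LU factorization

**Definition 2.1.** For $0\le t\le n$ and $T=(1,\dots,t)$, let

$$a^t_{i,k}=\det\begin{bmatrix}A(T,T)&A(T,k)\\ A(i,T)&a_{i,k}\end{bmatrix}\in\mathbb Z,$$

so that $a^0_{i,k}=a_{i,k}$. The *REF LU factors* $L$, $D$, $U$ of $A$ are given by

$$l_{i,j}=a^{j-1}_{i,j},\qquad D=\operatorname{diag}(\rho^0\rho^1,\dots,\rho^{n-1}\rho^n)^{-1},\qquad u_{j,k}=a^{j-1}_{j,k}.$$

If $\min(i,k)\le t$, the determinant has a repeated row or column and vanishes. Hence $L$ is lower triangular and $U$ is upper triangular, with $l_{j,j}=u_{j,j}=\rho^j$. Subsection 3.1 shows that $A=LDU$ and that these are the factors defined through IPGE in [3, 12].

### 2.2. Standard facts and cost model

We use three textbook facts.

1. A matrix with nonzero leading principal minors has an ordinary factorization $\tilde L\tilde U$, with $\tilde L$ unit lower triangular and $\tilde U$ upper triangular [8].
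2. The absolute value of a determinant is at most the product of the Euclidean norms of its rows, and likewise of its columns (Hadamard's inequality [8]).
3. For $b\ge4$, an arithmetic operation on integers of $O(b)$ bits takes $O(M(b))$ time, where $M(b)=b\log b\log\log b$ [9, 15].

As in [6, 12], matrices are stored as column lists of nonzeros, and operations on indices and pointers take constant time.

## 3. Exactness of SLIP LU

Subsection 3.1 presents the identity, subsection 3.2 uses it to verify the sparse algorithm, and subsection 3.3 treats a right-hand side. Fix a column $k$ and write

$$m_i=\min(i,k)-1,\qquad z_i=a^{m_i}_{i,k}.$$

Thus $z_i=u_{i,k}$ for $i\le k$ and $z_i=l_{i,k}$ for $i\ge k$. Iteration $k$ of the factorization must compute $\mathbf z$.

### 3.1. Left-looking REF LU

Let $L^{k-1}$ and $D^{k-1}$ agree with $L$ and $D$ in their first $k-1$ columns. In the remaining columns, let $L^{k-1}$ agree with the identity matrix, and let $D^{k-1}$ agree with the identity divided by $\rho^{k-1}$.

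**Theorem 3.1.** *The REF LU factors satisfy $A=LDU$, and $\mathbf z$ is the unique solution of $L^{k-1}D^{k-1}\mathbf x=A(:,k)$.*

Both assertions are special cases of the next lemma.

**Lemma 3.2.** *For $1\le i\le n$ and $0\le t\le n$,*

$$\frac{a^t_{i,k}}{\rho^t}=a_{i,k}-\sum_{j=1}^{t}c_{i,j},\qquad\text{where}\quad c_{i,j}=\frac{l_{i,j}\,u_{j,k}}{\rho^{j-1}\rho^j}.\tag{1}$$

Appendix A proves the lemma and the theorem by taking the determinant of one block product.

Subtracting consecutive cases of (1) gives

$$a^t_{i,k}=\frac{\rho^ta^{t-1}_{i,k}-a^{t-1}_{i,t}a^{t-1}_{t,k}}{\rho^{t-1}}.$$

For $i,k>t$ this is the IPGE recurrence, so Definition 2.1 gives the same factors as [3, 12].

### 3.2. Sparse REF triangular solve

Let $G$ be the directed graph on $\{1,\dots,n\}$ with an edge $j\to i$ whenever $j\le m_i$ and $l_{i,j}\ne0$. Its adjacency lists are the subdiagonal parts of the first $k-1$ columns of $L$. Let $\mathcal X$ consist of the indices $i$ with $a_{i,k}\ne0$ and all vertices reachable from them.

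The algorithm uses a history vector $\mathbf h$ and the following *History update*:

$$\operatorname{History}(i,t):\qquad\text{if }h_i<t,\text{ set }x_i\leftarrow x_i\rho^t/\rho^{h_i}\text{ and then }h_i\leftarrow t.$$

**Algorithm 1.** Sparse REF triangular solve [12].

```
1: x ← A(:,k)
2: find X by depth-first search in G
3: sort X into increasing order
4: h_i ← 0 for all i in X
5: for j in X do                                  ("pass j")
6:     History(j, m_j)
7:     for each edge j → i of G do
8:         History(i, j−1)
9:         x_i ← (ρ^j x_i − l_{i,j} x_j) / ρ^{j−1};  h_i ← j
```

Line 9 is the *IPGE update*. SLIP LU runs Algorithm 1 for $k=1,\dots,n$. After each run, it stores the nonzeros of $\mathbf x$ in $L$ and $U$ and clears its work arrays on $\mathcal X$.

The listing in [12] does not assign $h_i$ in a History update. This changes nothing, since the value assigned in line 6 is never read and the value assigned in line 8 is overwritten in line 9.

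**Theorem 3.3.** *Given the first $k-1$ columns of $L$, Algorithm 1 maintains*

$$x_i=a^{h_i}_{i,k}\qquad(i\in\mathcal X)\tag{2}$$

*after every update, and it ends with $\mathbf x=\mathbf z$. In particular, all its divisions are exact.*

*Proof. Symbolic phase.* Suppose $z_i\ne0$. By (1) with $t=m_i$, either $a_{i,k}\neq0$ or $l_{i,j}z_j\ne0$ for some $j\le m_i$. Induction on $i$ therefore gives $i\in\mathcal X$. The entries outside $\mathcal X$ start at zero and are never updated, so they are correct.

*Numeric phase.* Regard the operations as taking place in $\mathbb Q$. Fix $i\in\mathcal X$, and assume inductively that line 6 of each pass $j<i$ leaves $x_j=z_j$.

Entry $i$ receives an IPGE update for each $j\in\mathcal X$ with an edge $j\to i$, in increasing order of $j$. For every other $j\le m_i$, either $l_{i,j}=0$ or $u_{j,k}=z_j=0$. Hence $c_{i,j}=0$ for all these skipped indices.

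Equation (2) holds initially, when $h_i=0$, and both kinds of update preserve it.

- A History update from $h_i$ to $t$ crosses only skipped indices $j$, with $h_i<j\le t$. It changes neither the right side of (1) nor the quotient $x_i/\rho^{h_i}$.
- The IPGE update in pass $j$ starts with $h_i=j-1$ and $x_j=u_{j,k}$. By (1), its result is
$$\rho^j\left(\frac{a^{j-1}_{i,k}}{\rho^{j-1}}-c_{i,j}\right)=a^j_{i,k}.$$

Line 6 of pass $i$ leaves $h_i=m_i$, and so $x_i=z_i$. No later pass changes this entry. Finally, (2) shows that every quotient computed is an integer. $\square$

By induction on $k$, SLIP LU computes $L$ and $U$ in integer arithmetic.

### 3.3. Solving $A\mathbf x=\mathbf b$

Append $\mathbf b\in\mathbb Z^n$ to $A$ as column $n+1$, and append $\tilde L^{-1}\mathbf b$ to $\tilde U$. The proofs of (1) and Theorem 3.3 apply unchanged with $k=n+1$. Algorithm 1 thus returns an integer vector $\mathbf y$ with $LD\mathbf y=\mathbf b$.

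The solution of $U\mathbf w=\rho^n\mathbf y$ is $\mathbf w=\det(A)A^{-1}\mathbf b$, which is integral by Cramer's rule. Every division in backward substitution produces an entry of $\mathbf w$ and is therefore exact. The solution of the original system is $\mathbf w/\rho^n$, as in [3, 12].

## 4. Complexity analysis

Subsection 4.1 bounds the operands. Subsection 4.2 charges the work of Algorithm 1 to its updates, which completes the proof of the main theorem. Subsection 4.3 contains the supplement.

### 4.1. Bit length

Let $\sigma=\max|a_{i,j}|$. Let $\gamma$ be the least integer such that either every row or every column of $A$ has at most $\gamma$ nonzeros. We distinguish two bit lengths:

- the *attained* length $\beta$, which is the largest bit length of any $|a^t_{i,k}|$, or 4 if that is larger;
- the *worst-case* length $\beta_{\max}=\lceil n\log(\sigma\sqrt\gamma)\rceil+4$.

The latter is the value substituted for $\beta_{\max}$ in the proof of [12, Theorem 4.7], with a constant added so that $M(\beta_{\max})$ is always defined and positive.

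**Lemma 4.1.** *The entries and intermediate results of SLIP LU have at most $2\beta+1$ bits, and $\beta\le\beta_{\max}$.*

*Proof.* By (2), each is some $a^t_{i,k}$, a product of two such numbers, or a difference of two such products. A nonzero $a^t_{i,k}$ is a minor of order at most $n$, and either all its rows or all its columns have norm at most $\sigma\sqrt\gamma$. Hadamard's inequality gives $|a^t_{i,k}|\le(\sigma\sqrt\gamma)^n$, as in [12, Theorem 4.2]. $\square$

### 4.2. Computational complexity

Let $\tilde I$ be the number of arithmetic operations in the updates for column $k$, and let $I$ be the total over all columns. As in [12], division by $\rho^0$ is counted, so each update that is carried out contributes at least two operations.

**Theorem 4.2.** *For $2\le k\le n$, we have $|\mathcal X|\le\tilde I$. Algorithm 1 takes $O(\tilde I\,M(\beta))$ time apart from its sort, and $O(\tilde I\,M(\beta_{\max}))$ time in all. For $k=1$, where it only copies a column and $\tilde I=0$, these bounds hold with $n$ in place of $\tilde I$.*

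*Proof.* Let $k\ge2$. For each $i\in\mathcal X\setminus\{1\}$, the value $h_i$ rises from $0$ to $m_i\ge1$, so entry $i$ is updated. This set contains $k$, because $z_k=\rho^k\ne0$. Hence

$$\tilde I\ \ge\ 2\,|\mathcal X\setminus\{1\}|\ \ge\ \max(2,|\mathcal X|).\tag{3}$$

The search visits the vertices of $\mathcal X$ and the edges leaving them, and each such edge causes one IPGE update. Apart from the sort, therefore, the algorithm takes $O(|\mathcal X|+\tilde I)=O(\tilde I)$ steps, including storing and clearing. By Lemma 4.1, each step costs $O(M(\beta))$.

Merge sort adds $O(|\mathcal X|\log|\mathcal X|)$ time. If $\gamma\ge2$, then $\log|\mathcal X|\le n\le2\beta_{\max}$, so this is $O(\tilde I\beta_{\max})$. If $\gamma=1$, the nonzero leading minors force $A$ to be diagonal, and $|\mathcal X|=1$.

For $k=1$, the graph has no edges, and the same estimates apply with $|\mathcal X|\le n$. $\square$

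**Theorem 4.3 (main theorem of [12]).** *Let $A\in\mathbb Z^{n\times n}$, $n\ge2$, have nonzero leading principal minors. SLIP LU computes the REF LU factorization $A=LDU$ using only exact operations on integers of $O(\beta_{\max})$ bits, in time*

$$O(I\,\beta_{\max}\log\beta_{\max}\log\log\beta_{\max}).$$

*Proof.* Theorems 3.1 and 3.3 give correctness, and Lemma 4.1 bounds the integers. Allocating the work arrays takes $O(n)$ time, so Theorem 4.2 bounds the total time by $O((n+I)M(\beta_{\max}))$. By (3), $I\ge2(n-1)\ge n$. $\square$

### 4.3. The attained bit length

One might also read $\beta_{\max}$ in [12] as the attained length. With merge sort in line 3, the time bound would then fail. For the upper triangular matrix of ones, $\beta=4$ and $\mathcal X=\{1,\dots,k\}$ in column $k$. Thus $I=n(n-1)$, while the sorts take $\Theta(n^2\log n)$ time. A change to line 3 gives the stronger bound.

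**Theorem 4.4.** *Under the hypotheses of Theorem 4.3, the sorts can be replaced by index operations taking $O(I)$ time in total, without changing the arithmetic operations. The resulting factorization takes $O(I\,\beta\log\beta\log\log\beta)$ time.*

The proof is in Appendix B.

## 5. Conclusion

For an integer matrix with nonzero leading principal minors, each pair $(x_i,h_i)$ in SLIP LU represents a partial result $x_i/\rho^{h_i}$ of the sum (1). An IPGE update subtracts the next term, and a History update passes over zero terms. Because the numerator is always a minor, it is an integer of controlled size. Because every edge searched causes an update, the arithmetic pays for the search. These observations prove the main theorem of [12] without a dense intermediate algorithm or any prior theory of IPGE.

## Appendix A. Proofs of Lemma 3.2 and Theorem 3.1

*Proof of Lemma 3.2.* Take the ordinary factorization $A=\tilde L\tilde U$ and put

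$$s=a_{i,k}-\sum_{j\le t}\tilde l_{i,j}\tilde u_{j,k}=\sum_{j>t}\tilde l_{i,j}\tilde u_{j,k}.$$

With $T=(1,\dots,t)$, triangularity gives

$$\begin{bmatrix}A(T,T)&A(T,k)\\ A(i,T)&a_{i,k}\end{bmatrix}=\begin{bmatrix}\tilde L(T,T)&0\\ \tilde L(i,T)&1\end{bmatrix}\begin{bmatrix}\tilde U(T,T)&\tilde U(T,k)\\ 0&s\end{bmatrix}.$$

The leading block shows that $\rho^t=\tilde u_{1,1}\cdots\tilde u_{t,t}$. Taking determinants therefore gives $a^t_{i,k}=\rho^ts$ for all $i$, $k$, and $t$.

When $t=j-1$ and either $i=j$ or $k=j$, the second sum for $s$ reduces to its first term. Hence

$$u_{j,k}=\rho^{j-1}\tilde u_{j,k},\qquad l_{i,j}=\rho^{j-1}\tilde l_{i,j}\tilde u_{j,j}=\rho^j\tilde l_{i,j}.$$

Thus $c_{i,j}=\tilde l_{i,j}\tilde u_{j,k}$, and the equation $a^t_{i,k}=\rho^ts$ is (1). $\square$

*Proof of Theorem 3.1.* At $t=n$, the left side of (1) vanishes, which gives $A=LDU$. At $t=m_i$, equation (1) reads

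$$\sum_{j\le m_i}\frac{l_{i,j}}{\rho^{j-1}\rho^j}\,z_j+\frac{z_i}{\rho^{m_i}}=a_{i,k}.$$

This is row $i$ of $L^{k-1}D^{k-1}\mathbf z=A(:,k)$, a triangular system with nonzero diagonal. $\square$

## Appendix B. Proof of Theorem 4.4

The construction combines two standard devices, symbolic elimination by rows [14] and sorting by transposition [7].

*Proof.* Write $\mathcal X_k$ for the set $\mathcal X$ of column $k$. The passes $j\ge k$ execute only line 6, on distinct entries, so they may follow the other passes in any order. It suffices to list the members of $\mathcal X_k$ smaller than $k$ in increasing order.

Let $\mathcal R_i=\{k>i: i\in\mathcal X_k\}$. The definition of reachability gives

$$\mathcal R_i=\Bigl(\{k:a_{i,k}\ne0\}\ \cup\bigcup_{j<i,\ l_{i,j}\ne0}\mathcal R_j\Bigr)\cap\{i+1,\dots,n\}.\tag{4}$$

Form the row patterns of $A$ at the start, and extend those of $L$ whenever a column is stored. After column $i$ is finished, evaluate (4), using a marker array to discard duplicates. Then, for each $k\in\mathcal R_i$, append $i$ to a list belonging to column $k$. When column $k$ begins, its list holds the required indices in increasing order.

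With nnz denoting the number of nonzeros, the additional time is

$$O\Bigl(n+\operatorname{nnz}(A)+\operatorname{nnz}(L)+\sum_k|\mathcal X_k|+\sum_{i>j,\ l_{i,j}\ne0}|\mathcal R_j|\Bigr).$$

Each of the first four terms is at most $\sum_k|\mathcal X_k|\le n+I\le2I$. The last counts the triples $(i,j,k)$ with $j<\min(i,k)$, $l_{i,j}\ne0$, and $j\in\mathcal X_k$. These are exactly the IPGE updates, so there are at most $I$ of them. By Theorem 4.2, all the remaining work takes $O(I\,M(\beta))$ time. $\square$
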